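# Parsimony of iterative reweighting in domain adaptation with good similarity functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The domain adaptation algorithm DASF learns a linear combination of similarities to $d$ landmarks, multiplies each similarity by its learned weight, and starts again. We ask whether this loop discards most landmarks while keeping a good classifier, when nothing is assumed about the correlations between similarities. The answer depends on the corner of the hinge loss.

With the hinge loss, there are good similarity functions for which every iterate either keeps all the landmarks or is almost as bad as the null classifier, whatever the hyperparameters. If the weights are perturbed by a relative amount $\sigma$ at each round, the worst-case number of landmarks needed to stay within $\varepsilon$ of the optimum is $\Theta(B^2/(\sigma\varepsilon)^2)$, where $B$ is the norm bound enforced by the adaptation regularizer. Reaching it takes $O(\log\log d)$ rounds, and $\Omega(\log\log d/\log\log\log d)$ rounds can be necessary.

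With a smooth loss, no perturbation is needed along the way. From almost every initial point, the deterministic loop reaches $k$ landmarks with excess objective $O(B^2\log k/k)$. If the initial point is drawn from a box of relative width $\sigma$, a landmark survives $O(\log(d/\sigma))$ rounds on average. Rounding the corner of the hinge thus gives the optimal number of landmarks up to a logarithm.

**Keywords** Machine learning · Domain adaptation · Good similarity functions · Reweighted $\ell_1$ minimization · Smoothed analysis

## 1 Introduction

A classifier built from a similarity function compares each new example with stored points called *landmarks*. Their number determines both the cost of a prediction and the dimension of the space in which the data are represented. In the theory of Balcan et al. [2], a *good* similarity function guarantees an accurate linear classifier on a large enough random set of landmarks. Later work has studied the selection of diverse landmarks [9] and the transfer of goodness between domains [5].

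Morvant, Habrard and Ayache [14] based their domain adaptation algorithm DASF on this theory. It solves an $\ell_1$-regularized program, reweights each similarity by the coefficient just learned, and iterates. The models they report are very small. Their sparsity analysis, however, bounds the $\ell_1$-norm of one solution, which does not limit the number of nonzero coefficients. That the reweighted similarity remains good is checked empirically. Since a discarded landmark never returns, this leaves a natural question: *can the reweighting always make the model small without destroying it?*

The same loop appears in feature selection [21] and, with a damping constant, in compressed sensing [3]. Three lines of work bear on the question.

The first proves that reweighting recovers a sparse or nearly sparse signal under restricted isometry, sparse eigenvalue or Gaussian design assumptions [10,15,22]. Goodness provides none of these, and nearby landmarks give nearly identical features.

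The second constructs sparse approximations of any vector of $\ell_1$-norm $B$, by sampling [17], greedy selection [19] or discrepancy methods [18]. The optimal excess loss with $k$ features is of order $B/\sqrt k$ for Lipschitz losses and $B^2/k$ for smooth ones. These results concern algorithms designed for the purpose, and do not cover reweighting.

The third studies concave penalties. For smooth losses, local minimizers have nonzero entries bounded away from zero [4], and for suitable penalties they retain approximation guarantees [16]. Randomly initialized descent methods avoid strict saddle points [11], as do damped reweighting schemes [1]. These avoidance results give no running time, and randomly initialized gradient descent can indeed take exponential time [6].

We obtain finite-time guarantees for the undamped loop on arbitrary bounded features, together with lower bounds. To our knowledge, neither was available. For the hinge loss we carry out a smoothed analysis in the sense of Spielman and Teng [20] (see [12] for the Lasso path), with multiplicative perturbations as in the randomized Lasso [13]. We determine the number of surviving landmarks up to a constant factor, and the number of rounds up to a factor $\log\log\log d$. For smooth losses we prove that a random initialization alone gives nearly optimal sparsity in a nearly linear total amount of work. The reason is that the deterministic loop expands volumes inside a bounded region, which it cannot do for long without losing coordinates.

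Section 2 recalls the framework. Section 3 treats the hinge loss and Sect. 4 treats smooth losses. Open points are listed in Sect. 5, and one longer proof is given in the Appendix. The study is purely theoretical.

## 2 Domain adaptation with good similarity functions

### 2.1 Optimization problem

Let $K:X\times X\to[-1,1]$ be a similarity function, and write $[t]_+=\max(t,0)$.

**Definition 1** [2] Let $P$ be a distribution on $X\times\{-1,1\}$. The function $K$ is *$(\epsilon,\gamma,\tau)$-good in hinge loss* for $P$ if some possibly random set $R$ of reasonable points has probability at least $\tau$ and satisfies
$$\mathbb E_{(x,y)}\Big[1-\frac y\gamma\,\mathbb E_{(x',y')}\big[y'K(x,x')\mid x'\in R\big]\Big]_+\le\epsilon .$$

Fix landmarks $x'_1,\dots,x'_d$, and represent a source example $(x,y)$ by $a=(yK(x,x'_j))_j\in[-1,1]^d$. Given a set $\mathcal C_{ST}$ of source–target pairs and $\beta\ge0$, put
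$$L(v)=\mathbb E\,[1-\langle a,v\rangle]_+,\qquad c_j=\beta\!\!\sum_{(x_s,x_t)\in\mathcal C_{ST}}\!\!|K(x_s,x'_j)-K(x_t,x'_j)|,$$
$$F(v)=L(v)+\sum_jc_j|v_j| .$$
The expectation may be over the source sample or over the source distribution. The program of [14] minimizes $F(v)+\lambda\|v\|_1$.

We measure the quality of a model by $F$. For instance, if the pairs form a label-preserving bijection between the two samples and $\beta\ge1/|\mathcal C_{ST}|$, then $F$ bounds the empirical target hinge loss, because the hinge is 1-Lipschitz.

For the upper bounds we fix $\beta$ and $\mathcal C_{ST}$, and we let $B\ge1$ satisfy
$$c_j\ge1/B\quad\text{for all }j.\tag{1}$$
The standing hypothesis of [14] is that $B_R=\min_j\max_{\mathcal C_{ST}}|K(x_s,x'_j)-K(x_t,x'_j)|$ is positive. With $\beta>0$, it gives (1) for $B=\max\{1,1/(\beta B_R)\}$. We denote by $v^*$ a minimizer of $F$, and set $F^*=F(v^*)$.

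### 2.2 The reweighting scheme

Suppose a round uses the similarities $w_jK(\cdot,x'_j)$ and learns coefficients $\alpha_j$. In terms of $K$, the classifier has coefficients $v_j=\alpha_jw_j$. Its loss and pair regularizer add up to $F(v)$, and its $\ell_1$ penalty is $\lambda\sum_j|v_j|/|w_j|$. The next round uses the similarities $v_jK(\cdot,x'_j)$.

We also allow similarity $j$ to be divided by a factor $\xi^l_j$ before round $l$. With $S_l=\operatorname{supp}v^l$ and $N_l=|S_l|$, round $l$ is then
$$v^l\in\operatorname*{argmin}_{\operatorname{supp}v\subseteq S_{l-1}}\ F(v)+\lambda_l\sum_{j\in S_{l-1}}\xi_j^l\,\frac{|v_j|}{|v^{l-1}_j|},\qquad\lambda_l>0.\tag{2}$$
Ties are broken by any measurable rule. DASF is the case where $\xi\equiv1$ and $v^0$ is a positive constant vector. The value of this constant, like any common normalization of the similarities, is absorbed by the $\lambda_l$. *Noise of level* $\sigma\in[0,1]$ means that the $\xi^l_j$ are independent and uniform on $[1,1+\sigma]$.

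**Lemma 1** *Assume (1), and let $L$ be any nonnegative convex function with $L(0)\le1$. Then $\|v^*\|_1\le B$, and $\|v^l\|_1\le B$ for all $l\ge1$. Moreover,*
$$F(v^1)\le F^*+\lambda_1\sum_j\xi^1_j\frac{|v^*_j|}{|v^0_j|},\tag{3}$$
$$F(v^l)\le F(v^{l-1})+\lambda_l\sum_{j\in S_{l-1}}\xi^l_j\Big(1-\frac{|v^l_j|}{|v^{l-1}_j|}\Big)\qquad(l\ge2).\tag{4}$$

*Proof* Comparison with $0$ gives $F(v^*)\le1$ and $F(v^l)\le1$, and (1) gives $\|v\|_1\le BF(v)$. For (3) and (4), compare the minimizer in (2) with $v^*$ and with $v^{l-1}$, respectively. □

## 3 Reweighting with the hinge loss

### 3.1 Sparsity analysis

We first bound the number of survivors of one round. The proof combines the bounded-density argument of smoothed analysis with a volume estimate. A related use of a random objective, to push coordinates to their bounds, is due to Eldan and Singh [7].

**Lemma 2** *With noise of level $\sigma>0$, and conditionally on $v^{l-1}=w$,*
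$$\mathbb E\,N_l\le\Big(\frac{6\|w\|_1}{\sigma\lambda_l}\Big)^{2/3}.$$

*Proof* We may assume $w\ne0$. Restrict $L$ to the coordinates in $\operatorname{supp}w$, and fix a set $A$ of $m$ such coordinates. Put $G_A=\mathbb E\,a_Aa_A^\top$. If $g$ is a subgradient of $L$ at any point $v$, and $u$ is supported in $A$, then
$$\langle g,u\rangle\le L(v+u)-L(v)\le\mathbb E[-\langle a,u\rangle]_+\le-\tfrac12\langle\mathbb Ea,u\rangle+\tfrac12\sqrt{u^\top G_Au}.$$
So $g_A$ lies in a fixed ellipsoid $\mathcal E_A$, a translate of the image of the Euclidean unit ball under $\frac12G_A^{1/2}$. The unit ball has volume at most $(2\pi e/m)^{m/2}$, and $\det G_A\le1$ by Hadamard's inequality. Hence $\operatorname{vol}\mathcal E_A\le(2.1/\sqrt m)^m$.

If $A\subseteq S_l$, optimality gives a subgradient $g$ with $|g_j|-c_j=\lambda_l\xi^l_j/|w_j|$ for all $j\in A$. The map $g_A\mapsto(|g_j|-c_j)_{j\in A}$ is an isometry on each orthant, so it does not increase volume. The random vector $(\lambda_l\xi_j^l/|w_j|)_{j\in A}$ has density at most $\prod_{j\in A}|w_j|/(\sigma\lambda_l)$. Therefore
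$$\Pr(A\subseteq S_l)\le\Big(\frac{2.1}{\sigma\lambda_l\sqrt m}\Big)^m\prod_{j\in A}|w_j| .$$
Put $\rho=\|w\|_1/(\sigma\lambda_l)$. Summing over $A$ gives
$$\mathbb E\,[N_l-m+1]_+^m\le m!\,\mathbb E\binom{N_l}m\le\Big(\frac{2.1\rho}{\sqrt m}\Big)^m .$$
By Jensen's inequality, $\mathbb EN_l\le m-1+2.1\rho/\sqrt m$. With $m=\lceil\rho^{2/3}\rceil$, this is at most $3.1\rho^{2/3}\le(6\rho)^{2/3}$. □

By (4), the cost of a round is at most proportional to $\lambda_lN_{l-1}$. So $\lambda_l$ must be small while many landmarks remain. The exponent $2/3$ lets it grow very quickly afterwards.

**Theorem 1** *Assume (1). Let $d\ge3$, $k\ge1$, $\sigma\in(0,1]$ and $T=1+\lceil\log_{3/2}\log_2d\rceil$. Run (2) from $v^0_j=B/d$, with noise of level $\sigma$ and*
$$\lambda_{T-i}=\frac{6B}{\sigma k^{3/2}}\,2^{-p_i},\qquad p_i=(3/2)^i-1+3i\qquad(0\le i<T).$$
*Then*
$$\mathbb E\,N_T\le k\qquad\text{and}\qquad\mathbb E\,F(v^T)\le F^*+\frac{100\,B}{\sigma\sqrt k}.$$

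*Proof* Lemmas 1 and 2 give $\mathbb EN_{T-i}\le k\,2^{2p_i/3}$. Since $p_0=0$, this proves the first claim.

Each $\xi_j^l$ has mean at most $3/2$ and is independent of $S_{l-1}$. So (3) and (4) give
$$\mathbb EF(v^T)-F^*\le\frac32\Big(\lambda_1d+\sum_{l=2}^T\lambda_l\,\mathbb EN_{l-1}\Big).$$
We have $p_{T-1}\ge(3/2)^{T-1}\ge\log_2d$, so $\lambda_1d\le\lambda_T\le\lambda_Tk$. Also $\frac23p_{i+1}-p_i=\frac73-i$, so the term $l=T-i$ is at most $\lambda_Tk\,2^{7/3-i}$. The total is at most $\frac32(1+2^{10/3})\lambda_Tk\le100B/(\sigma\sqrt k)$. □

Thus $(100B/(\sigma\varepsilon))^2$ landmarks suffice for an expected excess $\varepsilon$. This number decreases as $\beta B_R$ grows, which makes precise the suggestion of [14] that distant domains lead to small models. We now show that the dependence on $\sigma$ cannot be improved, and that the number of rounds can hardly be.

### 3.2 A family of hard problems

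Let $0<\gamma\le1/100$, and let $z\in[-1,1]^d$ be a random vector with the same law as $-z$. We use $d+1$ landmarks, indexed by $0,\dots,d$, and take
$$a=\begin{cases}(1,\ z)&\text{with probability }1/6,\\(-1,\ 0)&\text{with probability }1/12,\\(0,\ \gamma\mathbf 1)&\text{with probability }3/4.\end{cases}$$
Write a classifier as $(v_0,v)$ with $v\in\mathbb R^d$, and put $r=\sum_{j\ge1}v_j$. From $2[t]_+=|t|+t$ we get
$$L(v_0,v)=\frac16+\frac1{12}\,\mathbb E\,|1-v_0-\langle z,v\rangle|+\frac1{12}[-1-v_0]_++\frac34[1-\gamma r]_+ .\tag{5}$$
The reference classifier is $u=(1,\mathbf 1/(\gamma d))$.

These problems come from good similarity functions. Let a source point be a triple $x=(a,j,y)$ with independent components, where the index $j$ has law $u/\|u\|_1$ and the label $y$ is uniform. Put $K(x,x')=yy'a_{j'}$, and declare every point reasonable. The signed average similarity in Definition 1 is then $\langle a,u\rangle/\|u\|_1$, so $K$ is $(L(u),\gamma/(1+\gamma),1)$-good. The landmarks are one positive point of each index.

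Give each source point a target copy whose similarities all differ from its own by the same absolute amount, and form pairs of a point and its copy. All the $c_j$ are then equal. We let their common value $c^l\ge0$ depend on the round, so both $\beta$ and the pair set may be retuned.

We start from the all-ones vector, and call an iterate *collapsed* if $v=0$. A collapsed iterate has $L\ge11/12$ by (5), and all later iterates are collapsed too. In a given round with previous iterate $w$, write
$$q_j=c^l+\lambda_l\xi^l_j/|w_j|$$
for the total price of a remaining landmark, and write $J=L+\sum_jq_j|v_j|$ for the objective.

**Lemma 3** *If a minimizer of $J$ is not collapsed, then $0<r\le1/\gamma$ and $\min_{j\ge1}q_j\le3\gamma/4$.*

*Proof* The function $t\mapsto\mathbb E|1-v_0-t\langle z,v\rangle|$ is even and convex, hence nondecreasing for $t\ge0$. Comparison with $(v_0,0)$ therefore gives $\sum_{j\ge1}q_j|v_j|\le\frac34\gamma r$. This shows that $r>0$ and, since $r\le\|v\|_1$, bounds the smallest price. If $r>1/\gamma$, shrinking $v$ slightly would decrease $J$. □

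### 3.3 The amount of noise needed

Let $\zeta_1,\dots,\zeta_d$ be independent uniform signs, and let $\bar\zeta$ be their average.

**Theorem 2** *Take $z_j=(\zeta_j-\bar\zeta)/2$, so that $L(u)=1/6$. Let $\sigma\in[0,1]$ and $\varepsilon\in(0,3/4]$, and suppose that*
$$d\ge1/\gamma\qquad\text{and}\qquad50\,\sigma\varepsilon\gamma\sqrt d\le1 .$$
*For all $\lambda_l>0$, all $c^l\ge(\frac34-\varepsilon)\gamma$ and all $\xi^l_j\in[1,1+\sigma]$, every iterate either keeps all $d+1$ landmarks or is collapsed.*

*Proof* Put $\bar v=r/d$ and $Z=\langle z,v\rangle=\frac12\sum_j\zeta_j(v_j-\bar v)$. Since $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, Hölder's inequality gives $\mathbb E|Z|\ge\|v-\bar v\mathbf 1\|_2/(2\sqrt3)$. By symmetry of $Z$, we have $\mathbb E|1-v_0-Z|\ge\max\{|1-v_0|,\mathbb E|Z|\}$. Hence
$$L(v_0,v)\ge\frac16+\frac{|1-v_0|}{24}+\frac{\|v-\bar v\mathbf 1\|_2}{84}+\frac34[1-\gamma r]_+,\tag{6}$$
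with equality at $(1,\bar v\mathbf 1)$.

We show by induction that every non-collapsed iterate has the form $(1,t\mathbf 1)$ with $0<t\le1$. Suppose the previous iterate has this form and the new one, $(v_0,v)$, is not collapsed. Lemma 3 gives $\bar v>0$ and $c^l+\lambda_l/t\le3\gamma/4$. It follows that $q_0\le3\gamma/2<1/24$ and $\lambda_l/t\le\varepsilon\gamma$.

The prices $q_1,\dots,q_d$ are therefore all within $\sigma\varepsilon\gamma/2$ of one number $\bar q$, and
$$\sum_{j\ge1}q_j(|v_j|-\bar v)\ge\sum_{j\ge1}(q_j-\bar q)(v_j-\bar v)\ge-\frac{\|v-\bar v\mathbf 1\|_2}{100}.$$
Together with (6), this gives
$$J(v_0,v)-J(1,\bar v\mathbf 1)\ge\Big(\frac1{24}-q_0\Big)|1-v_0|+\Big(\frac1{84}-\frac1{100}\Big)\|v-\bar v\mathbf 1\|_2 .$$
Minimality forces $(v_0,v)=(1,\bar v\mathbf 1)$. Finally, $\bar v\le1/(\gamma d)\le1$ by Lemma 3. □

Here $a$ takes finitely many values with rational probabilities, so $L$ is the empirical loss of a sample. We draw three consequences.

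*(a) The unperturbed loop fails.* Take $\sigma=0$ and $\varepsilon=3/4$. Then $d$ can be arbitrarily large and the hyperparameters are unrestricted. No validation procedure can select an accurate model with fewer than $d+1$ landmarks, since the loop never produces one.

*(b) Theorem 1 is sharp in $B$, $\sigma$ and $\varepsilon$ simultaneously.* Take $\sigma>0$, $\varepsilon\le1/2$, $\gamma\le10^{-4}$ and $d=\lfloor(50\sigma\varepsilon\gamma)^{-2}\rfloor$. Fix $c^l=c=(\frac34-\varepsilon)\gamma$, so that $B=1/c\le4/\gamma$. Then $F(u)=\frac{11}{12}+c-\varepsilon$, whereas a collapsed iterate has $F\ge\frac{11}{12}+c$ by (5). So after any number of rounds, an iterate with $F<F^*+\varepsilon$ has more than
$$\Big(\frac B{200\,\sigma\varepsilon}\Big)^2$$
landmarks.

*(c) Every method needs order $B^2/\varepsilon^2$ landmarks.* Bounds of this type are classical (see [19]), and (6) gives one for $F$. Take $c=\gamma/4$, $B=4/\gamma$, any $d$, and a vector $v$ with at most $k\le d/2$ nonzero entries. If $\gamma r\le1/2$, then (6) gives $F(v_0,v)\ge F(u)+1/4$. Otherwise $\|v-\bar v\mathbf 1\|_2^2\ge r^2(1/k-1/d)\ge1/(8\gamma^2k)$, and (6) gives $F(v_0,v)\ge F(u)+B/(1000\sqrt k)$.

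### 3.4 The number of rounds needed

The next problem has a continuous source distribution. Let $U$ be uniform on $[-2,2]$ and independent of the signs $\zeta_j$.

**Theorem 3** *Take $\gamma=1/100$ and $z_j=\gamma(U+\zeta_j)/2$. Then $L(u)\le1/4$. Let $d\ge3$ and $T\ge1$ satisfy*
$$n:=2^{-(T+3)^2}\,d^{\,1/(T+1)!}\ \ge\ 200\,T\ln d .$$
*For noise of any level $\sigma\in(0,1]$, the following holds with probability at least $1-1/d$. For all $\lambda_l>0$ and $c^l\ge0$, even chosen after seeing all the noise, each of the first $T$ iterates either keeps at least $n$ landmarks or is collapsed.*

*Proof* See the Appendix. □

Fix $0<\kappa<1$ and take $T=\lfloor\kappa\ln\ln d/\ln\ln\ln d\rfloor$. Then $\ln n=(\ln d)^{1-\kappa-o(1)}$, so an accurate iterate still has more landmarks than any power of $\log d$. On the same problem with $c^l=\gamma/4$, Theorem 1 reaches an accurate model with $O(1/\sigma^2)$ landmarks in $O(\log\log d)$ rounds.

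## 4 A smooth loss: a way to dispense with the noise

In Theorem 2, many examples sit exactly at the corner of the hinge, and they absorb small differences between prices. A smooth loss amplifies such differences instead. In this section, $L:\mathbb R^d\to[0,\infty)$ is any convex $C^2$ function such that
$$L(0)\le1\qquad\text{and}\qquad\partial^2_{jj}L\le h\ \text{ for all }j,\qquad\text{where }h\ge1.\tag{7}$$
This covers the logistic and squared losses on bounded features.

### 4.1 Algorithm

We run (2) with $\xi\equiv1$. The only randomness is in the initial weights.

**Algorithm 1** Reweighting from a generic initial point

- **Input:** $F$, $B$, $h$, an integer $k$ with $1\le k<d$, and $\sigma\in(0,1]$.
- Draw $v^0$ uniformly from $\frac B{2d}[1,1+\sigma]^d$.
- **For** $l=1,2,\dots$, as long as $N_{l-1}>k$:
  - let $n_l$ be the smallest of $2k,4k,8k,\dots$ that is at least $N_{l-1}$;
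  - compute $v^l$ by (2), with $\xi\equiv1$ and $\lambda_l=64hB^2/n_l^2$.
- **Return** the last iterate.

**Theorem 4** *Assume (1) and (7).*

*(i) For every initial point in the box, all iterates of Algorithm 1 satisfy*
$$F(v^l)\le F^*+\frac{64\,hB^2(5+\ln k)}k\qquad(l\ge1).$$

*(ii) For almost every initial point, the algorithm stops, and so returns at most $k$ landmarks. With probability at least $1-(\sigma/(20d))^d$,*
$$\sum_{l\ge1}N_l\le d\log_2\frac{30\,d}\sigma .$$

The sum in (ii) is the total number of variables in the programs after the first, plus the size of the output. It is also the sum of the lifetimes of the landmarks. In particular, there are at most $1+(d/k)\log_2(30d/\sigma)$ rounds. The parameter $\sigma$ now enters only the running time, and only through its logarithm.

### 4.2 Accuracy

Reweighting is known to be a descent method for a logarithmic penalty [3,21]. Without damping, that penalty tends to $-\infty$ whenever a landmark is discarded, so it does not control $F$. We truncate it at a level below which no landmark can survive.

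*Proof of Theorem 4(i)* Since $v_j^0\ge B/(2d)$ and $n_1\ge\max\{d,2k\}$, inequality (3) gives
$$F(v^1)-F^*\le2d\lambda_1\le64hB^2/k .$$

Group the rounds $l\ge2$ into phases according to the value $n$ of $n_l$. The rounds of a phase are consecutive and share one parameter $\lambda$. Put $\theta=\lambda/\sqrt{2h}$.

A nonnegative function satisfying (7) has $(\partial_jL)^2\le2hL$, and $L(v^l)\le1$. So if $j\in S_l$, optimality gives
$$\lambda/|v^{l-1}_j|\le|\partial_jL(v^l)|\le\sqrt{2h}.$$
Thus a landmark whose weight is below $\theta$ in absolute value is discarded in the next round.

Let $\psi(x)=x/\theta$ on $[0,\theta]$ and $\psi(x)=1+\ln(x/\theta)$ for $x\ge\theta$. This function is nonnegative and concave, with $\psi'(x)=1/x$ for $x\ge\theta$. For $j\in S_{l-1}$, write $x=|v_j^{l-1}|$ and $x'=|v^l_j|$. We claim that
$$1-x'/x\le\psi(x)-\psi(x')+\mathbb 1_{\{x'=0\}} .$$
If $x\ge\theta$, this follows from concavity. If $x<\theta$, it holds because $x'=0$.

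Insert this in (4) and sum over the phase. At the start of the phase there are at most $n$ nonzero weights, whose absolute values have sum at most $B$. At most $n$ landmarks are discarded. Using $\psi(x)\le1+\ln(1+x/\theta)$ and Jensen's inequality, the increase of $F$ at any time in the phase is at most
$$\lambda n\Big(2+\ln\Big(1+\frac B{n\theta}\Big)\Big)\le\frac{64hB^2(2+\ln n)}n .$$
Here we used $B/(n\theta)=\sqrt2\,n/(64\sqrt h\,B)\le n/2$ and $n\ge2$. Finally,
$$\sum_{i\ge1}\frac{2+\ln(2^ik)}{2^ik}=\frac{2+\ln k+2\ln2}k\le\frac{4+\ln k}k .$$
Adding the cost of the first round proves (i). □

### 4.3 Complexity

We bound the volume of the set of initial points that lead to a long run. The idea of measuring the set where an algorithm stays stuck is used by Jin et al. [8] near a single saddle point. Here it applies to the whole trajectory, because on the surviving coordinates a round can be inverted explicitly.

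*Proof of Theorem 4(ii)* Volumes are Lebesgue outer measures. We use the fact that a $C^1$ map whose Jacobian determinant is at most $C$ in absolute value on a set multiplies the volume of that set by at most $C$.

A *history* consists of nonempty sets $\{1,\dots,d\}=S_0\supseteq S_1\supseteq\dots\supseteq S_T$, with $N_{T-1}>k$, and sign vectors $s^l\in\{-1,1\}^{S_l}$ for $1\le l\le T$. Its *size* is $M=N_1+\dots+N_T$. A history determines $\lambda_1,\dots,\lambda_T$.

Fix a history. Let $E_l$ be the set of $x\in(0,\infty)^{S_l}$ with $\|x\|_1\le B$ such that, when $|v^l|=x$, some choice of minimizers produces the prescribed supports and signs in rounds $l+1,\dots,T$. Clearly $\operatorname{vol}E_T\le B^{N_T}$.

Let $x\in E_{l-1}$, and let $x'\in E_l$ be the vector of absolute values of a corresponding next iterate. The optimality conditions on $S_l$ read
$$\frac{\lambda_l}{x_j}=\Phi_j(x'):=-s_j^l\,\partial_jL(s^l\circ x')-c_j\qquad(j\in S_l),\tag{8}$$
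where $s^l\circ x'$ is the coordinatewise product, extended by zeros.

Up to signs, the Jacobian matrix of $\Phi$ is a principal submatrix of the Hessian of $L$. By Hadamard's inequality, its determinant is at most $h^{N_l}$ in absolute value. The map that recovers $(x_j)_{j\in S_l}$ from $(\lambda_l/x_j)_{j\in S_l}$ has Jacobian determinant of absolute value
$$\prod_{j\in S_l}\frac{x_j^2}{\lambda_l}\le\Big(\frac{B^2}{\lambda_lN_l^2}\Big)^{N_l},$$
by the inequality of arithmetic and geometric means. Each of the other coordinates of $x$ lies in $[0,B]$. Hence
$$\operatorname{vol}E_{l-1}\le B^{N_{l-1}-N_l}\Big(\frac{hB^2}{\lambda_lN_l^2}\Big)^{N_l}\operatorname{vol}E_l .$$
Since $n_l<2N_{l-1}$, the middle factor is at most
$$16^{-N_l}\Big(\frac{N_{l-1}}{N_l}\Big)^{2N_l}\le16^{-N_l}e^{2(N_{l-1}-N_l)} .$$
Multiplying over $l$, we obtain
$$\operatorname{vol}E_0\le(e^2B)^d\,16^{-M}.\tag{9}$$

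We now count histories of size $M$. The sets $S_l$ are determined by the lifetimes of the $d$ landmarks, which are nonnegative integers with sum $M$. There are at most $2^{M+d}$ choices for these, and $2^M$ choices for the signs.

The initial point satisfies $\|v^0\|_1\le B$ and has density $(2d/(\sigma B))^d$. If $\sum_{l\ge1}N_l>M_0$, some initial segment of the run is a history of size $M>M_0$. So (9) gives
$$\Pr\Big(\sum_{l\ge1}N_l>M_0\Big)\le\Big(\frac{4e^2d}\sigma\Big)^d\sum_{M>M_0}4^{-M}\le\frac43\Big(\frac{30d}\sigma\Big)^d4^{-M_0}.$$
Letting $M_0\to\infty$ shows that the algorithm stops almost surely. Taking $M_0=d\log_2(30d/\sigma)$ gives the stated probability. □

### 4.4 Back to the hinge loss

For $\varepsilon\in(0,1]$, let $L_\varepsilon(v)=\mathbb E[1-\langle a,v\rangle-\varepsilon W]_+$, where $W$ is independent of $a$ and has density $[1-|t|]_+$.

**Corollary 1** *Assume (1), and let $k<d$ satisfy $k\ge128B^2(5+\ln k)/\varepsilon^2$. Run Algorithm 1 with the loss $L_\varepsilon$ and $h=1/\varepsilon$. Almost surely, it returns a classifier with at most $k$ landmarks whose original hinge objective is at most $F^*+\varepsilon$. The work bound of Theorem 4(ii) applies.*

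*Proof* The function $L_\varepsilon$ satisfies (7) with $h=1/\varepsilon$, and $L\le L_\varepsilon\le L+\varepsilon/6$. By Theorem 4(i), the excess is at most $\varepsilon/6+\varepsilon/2$. □

So $O(B^2\varepsilon^{-2}\log(2B/\varepsilon))$ landmarks suffice, however small $\sigma$ is. By (c) in Sect. 3.3, no method can improve this by more than the logarithm. By (b), the same loop with the exact hinge can need order $B^2/(\sigma\varepsilon)^2$ landmarks, even when it receives fresh noise at every round.

## 5 Conclusion and perspectives

Goodness of the similarity function does not by itself make the reweighting of DASF parsimonious. With the hinge loss, the loop needs perturbations, and its worst-case model size exceeds the optimal one by a factor of order $1/\sigma^2$. With a smooth loss, it amplifies an arbitrarily small initial perturbation and is optimal up to a logarithm. In both cases the adaptation regularizer is essential to our proofs: it is unchanged by the reweighting, and it confines the iterates to a bounded set. Three points remain open.

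*Number of rounds* Theorems 1 and 3 differ by a factor $\log\log\log d$. For Algorithm 1 we have bounded the total work, but we do not know whether the number of rounds is polylogarithmic in $d/\sigma$.

*The remaining logarithm* The factor $\ln k$ in Theorem 4 accounts for landmarks whose weights decay slowly. We do not know whether it is necessary.

*Changing pairs* Our upper bounds keep $\mathcal C_{ST}$ fixed, whereas DASF selects new pairs at each round. This changes the prices $c_j$, and it would be useful to know when these changes can play the role of the noise in Theorem 1.

## Appendix

### Proof of Theorem 3

Put $b=\gamma/2$. For $|y|\le2br$ we have $\mathbb E|y-brU|=br+y^2/(4br)$. If $v\ge0$, then $|\langle\zeta,v\rangle|\le r$. So for $v\ge0$, $r>0$ and $|x|\le br$,
$$\mathbb E\,|x-\langle z,v\rangle|=br+\frac{x^2+b^2\|v\|_2^2}{4br}.\tag{10}$$
In particular, $L(u)=\frac16+\frac1{24}(1+\frac1{4d})\le\frac14$.

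In this proof, $N_l$ counts only the surviving landmarks among $1,\dots,d$. Call an iterate *regular* if $v_0\ge1/2$ and $0\le v_j\le1$ for all $j\ge1$. The initial point is regular.

**Step 1: one round.** Suppose the previous iterate $w$ is regular and the new iterate $(v_0,v)$ is not collapsed. By Lemma 3, $0<br\le1/2$ and $c^l+\lambda_l\le3\gamma/4$. Hence $q_0\le c^l+4\lambda_l\le3\gamma<1/24$.

We first show that $v\ge0$. With $r$ treated as a constant, $\mathbb E|1-v_0-brU-b\langle\zeta,v\rangle|$ is convex and even in each $v_j$, hence nondecreasing in each $|v_j|$. If $v$ had a negative entry, we could replace $v$ by its positive part, scaled down to have sum $r$. This would strictly decrease $J$.

Next fix $v$, and put $x=1-v_0$. The objective is convex in $x$. By (5) and (10), on $[-br,br]$ it equals $x^2/(48br)-q_0x$ plus a constant. Its unique minimizer is therefore $x=24q_0br\in(0,br)$. In particular, $v_0\ge1/2$.

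Finally fix $x$ and $r$. The vector $v$ minimizes $b\|v\|_2^2/(48r)+\sum_{j\ge1}q_jv_j$ among nonnegative vectors with sum $r$ supported on the remaining landmarks. So there is a number $\mu$ such that
$$\frac{b\,v_j}{24r}=[\mu-q_j]_+,\qquad\text{and hence}\qquad\sum_{j\ge1}[\mu-q_j]_+=\frac\gamma{48}.$$
By Lemma 3, $c^l<\mu\le3\gamma/4+\gamma/48\le\gamma$.

Dividing by $\mu-c^l$ gives the following description. Suppose iterates $0,\dots,t-1$ are regular and iterate $t$ is not collapsed. Then, for $l\le t$, the weights $(v^l_j)_{j\ge1}$ are proportional to numbers $\omega^l_j$ that satisfy $\omega^0_j=1$ and
$$\omega^l_j=\Big[1-\frac{\tau_l\,\xi^l_j}{\omega^{l-1}_j}\Big]_+,\qquad\sum_{j\ge1}\omega^l_j\ge\frac1{48},\tag{11}$$
for some $\tau_l>0$. A coordinate that is zero stays zero.

**Step 2: the survivors lie between two boxes.** Introduce a fictitious landmark whose noise is always equal to 1:
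$$\omega^0_*=1,\qquad\omega^l_*=1-\tau_l/\omega^{l-1}_* .$$
By induction, $\omega^l_*\ge\max_j\omega^l_j$. So (11) gives
$$\delta_l:=\frac{\omega_*^l}{1-\omega_*^l}\ge\frac1{48N_l}.\tag{12}$$
Put $\eta^l_j=\xi^l_j-1$ and $e^l_j=1-\omega^l_j/\omega^l_*$. Then $e_j^0=0$, and landmark $j$ survives round $l$ exactly when $e^l_j<1$. If it survived round $l-1$, then (11) becomes
$$e^l_j=\min\Big\{1,\ \frac{\eta^l_j+e^{l-1}_j}{\delta_l\,(1-e^{l-1}_j)}\Big\}.\tag{13}$$
For $1\le s\le l\le t$, define
$$D_{s,l}=\delta_s\delta_{s+1}\cdots\delta_l,\qquad m_{s,l}=\min\{\sigma,D_{s,s},\dots,D_{s,l}\},\qquad Q_l=\prod_{s=1}^l[0,m_{s,l}] .$$

(A) *If $j$ survives round $l$, then $(\eta_j^1,\dots,\eta_j^l)\in Q_l$.* Indeed, (13) gives $\eta^s_j/D_{s,l'}\le e^{l'}_j<1$ whenever $s\le l'\le l$.

(B) *If $(\eta_j^1,\dots,\eta_j^t)\in2^{-(t+2)}Q_t$, then $e^t_j\le1/2$.* Indeed, as long as $e_j^{l-1}\le1/2$, equation (13) gives $e^l_j\le2(\eta^l_j+e^{l-1}_j)/\delta_l$. By induction on $l\le t$,
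$$e^l_j\le\sum_{s=1}^l2^{l-s+1}\frac{\eta^s_j}{D_{s,l}}\le2^{l+1}2^{-(t+2)}\le\frac12 .$$

Put $M_l=d\operatorname{vol}(Q_l)/\sigma^l$ and $M_0=d$. We have $m_{s,l}\ge\min\{1,\delta_l\}\,m_{s,l-1}$ for $s<l$, and $m_{l,l}\ge\min\{1,\delta_l\}\,\sigma$. With (12), this gives
$$M_{l-1}\le(48N_l)^l\,M_l .\tag{14}$$

**Step 3: counting points in boxes.** For a box $Q=\prod_{s\le T}[0,m_s]\subseteq[0,\sigma]^T$, let $\#Q$ be the number of $j\ge1$ with $(\eta^1_j,\dots,\eta^T_j)\in Q$. Put $M(Q)=d\operatorname{vol}(Q)/\sigma^T$ and $\Delta=6T\ln d$. We claim that, with probability at least $1-1/d$, all such boxes satisfy
$$\tfrac12M(Q)-\Delta\le\#Q\le2M(Q)+\Delta .\tag{15}$$

For a fixed box, $\mathbb Ee^{\pm\#Q}\le\exp((e^{\pm1}-1)M(Q))$. So each inequality in (15), with $\Delta$ replaced by $\Delta_0=(2T+2)\ln d$, fails with probability at most $e^{-\Delta_0}$. There are at most $d^{2T}$ boxes whose sides are multiples of $\sigma/d$, and a union bound over them gives failure probability at most $2/d^2$. Rounding all sides of an arbitrary box up, or all down, changes $M(Q)$ by at most $T$. Since $\Delta_0+2T\le\Delta$, the claim follows.

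Boxes of dimension $l<T$ are covered by giving the remaining sides length $\sigma$. The event (15) does not depend on the hyperparameters, and we assume from now on that it holds.

**Step 4: induction.** Let $t\le T$. Suppose iterates $0,\dots,t-1$ are regular and iterate $t$ is not collapsed. Put $Y_l=144\max\{M_l,\Delta\}$.

By (A) and (15), $48N_l\le Y_l$ for $1\le l\le t$. So (14) gives $Y_{l-1}\le Y_l^{\,l+1}$. Since $Y_0\ge d$, we obtain
$$Y_t\ge d^{\,1/(t+1)!}\ge2^{(T+3)^2}n .$$
As $n\ge\Delta$, this exceeds $144\Delta$, and therefore $M_t=Y_t/144$.

By (B) and (15), the number of landmarks with $e^t_j\le1/2$ is at least
$$\tfrac12\,2^{-t(t+2)}M_t-\Delta\ \ge\ \frac{2^{13}}{288}\,n-\Delta\ \ge\ n .$$
Thus $N_t\ge n$.

Moreover, at least $n\ge200$ of the weights $v^t_1,\dots,v^t_d$ are at least half the largest one. All these weights are nonnegative, and their sum is at most $1/\gamma=100$. So the largest is at most 1. Together with Step 1, this shows that iterate $t$ is regular, which completes the induction. □
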